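# Linear Regret Under Random Link Failures in Decentralized Multi-Task Online Convex Optimization, and How to Avoid It

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized multi-task online convex optimization, neighboring agents are tied by pairwise constraints and communicate over links that drop packets. A natural remedy is to replace a lost decision by the latest one received. Yan and Cao stated that the saddle-point algorithm then keeps its $O(\sqrt T)$ regret and $O(T^{3/4})$ constraint violation, without any exchange of multipliers. We show that this statement is false. For every positive failure probability, the regret can be $\Omega(T)$, even with two agents, scalar decisions and a proximity constraint. The same happens for every smooth constraint whose mixed Hessian is nonzero at a regular point of its boundary, whereas separable constraints do admit the stated rates. We then determine the worst-case rates in terms of the stepsize and the regularization. Against adaptive costs, $O(\sqrt T)$ regret forces linear violation, and the best common bound on the two is $\Theta(T^{4/5})$. Finally, we give an algorithm that sends the same packets and achieves $O(\sqrt T)$ regret per agent and $O(\sqrt T\log^2(nT))$ violation per edge on every $n$-agent network. It needs no Slater condition, and feasible slots are not allowed to offset violations.

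## I. Introduction

In online convex optimization (OCO), a learner commits to a decision before seeing its cost and competes with the best fixed decision in hindsight [2]. In the decentralized multi-task version, each agent of a network has its own decision, and neighboring decisions must satisfy a pairwise constraint. The standard method is a regularized saddle-point algorithm. Over reliable links it achieves $O(\sqrt T)$ regret and $O(T^{3/4})$ constraint violation [3], [4]. Both ends of an edge can compute the multiplier of that edge, so only decisions have to be transmitted.

Under packet loss without acknowledgments, the two ends no longer see the same data. Bedi, Koppel and Rajawat [5] handled asynchrony by transmitting the multipliers too. In average consensus, running sums serve a similar purpose [6]. Yan and Cao [1] proposed to send decisions only, and to substitute the latest received decision for a lost one. Their two theorems assert that the orders of regret and violation are unchanged.

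Other work on decentralized constrained OCO has reduced the violation when the exchanged messages are reliable. The $O(T^{3/4})$ bound of [7] can be improved under Slater's condition [8]. Pan et al. [9] recently obtained $O(\sqrt T)$ regret and violation by averaging both primal and dual estimates across the network.

This paper determines what link failures do to the latest-value algorithm. Consider two robots that circle a track at a constant separation. With stale positions, the leader thinks that the follower is farther away than it is, and the follower thinks that the leader is closer. These errors are as small as one step, but they have opposite signs and never average out. Over $T$ slots, the two copies of the multiplier drift apart by a constant. The agents then put different prices on the same constraint and settle at a suboptimal point.

We prove three results.

1. With the tuning of [1], a nonzero mixed second derivative on the constraint boundary suffices for linear regret, even for costs fixed in advance. Separable constraints are immune (Theorem 1). This disproves both theorems of [1].
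2. Against adaptive costs, we give matching upper and lower bounds in terms of the tuning. Link failures add a term of order $p\eta^2HT$ to the regret, where $p$ is the failure probability, $\eta$ the stepsize, and $H$ the memory of the multipliers (Theorem 2).
3. The drift disappears if an agent holds its latest *evaluation of the constraint* in place of its neighbor's latest decision. This leads to $O(\sqrt T)$ regret and nearly $\sqrt T$ violation (Theorem 3). To our knowledge, no earlier algorithm achieves these rates over lossy links while sending only decisions.

The exponential multipliers in our third result come from the centralized method of Sinha and Vaze [10]. That an oscillation can produce a drift proportional to the area it encloses is a classical idea in control [11]. Our lower bounds concern the latest-value algorithm, not the problem itself, as Theorem 3 shows.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $\Pi_{\mathcal X}$ is the projection onto $\mathcal X$, and $[z]^+=\max\{z,0\}$. Superscripts index time, and $x^t$ stacks all the decisions. We write $\nabla_i$ for the gradient in $x_i$ and $\nabla^2_{ij}$ for a block of the Hessian. Unmarked sums run over $t=1,\dots,T$. The positive constants $c,C$ may change from line to line.

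## II. Holding the Latest Decision

In this section, we formulate the problem, state our results on the latest-value algorithm, and prove them.

### A. Problem Formulation

There are $n$ agents on an undirected graph with edge set $\mathcal E$ and neighbor sets $\mathcal N_i$. In slot $t$, agent $i$ chooses $x_i^t\in\mathcal X\subset\mathbb R^d$, sends it to its neighbors, and then learns its cost $f_i^t$. We write $f^t(x)=\sum_i f_i^t(x_i)$. Each edge carries a constraint $g_{ij}(x_i,x_j)=g_{ji}(x_j,x_i)\le0$. The set $\mathcal F\subset\mathcal X^n$ of points satisfying all the constraints is nonempty.

**Assumption 1.** The set $\mathcal X$ is convex and compact, and all costs and constraints are convex. A constant $B\ge8$ bounds the norms of the points of $\mathcal X$, the subgradients of the costs, $|g_{ij}|$, $\|\nabla g_{ij}\|$, and the Lipschitz constant of $\nabla g_{ij}$.

**Assumption 2.** Let $b_{ij}^t\in\{0,1\}$ indicate that the packet from $j$ reaches $i$ in slot $t$. All packets arrive in slot 1. For $t\ge2$, given the history through slot $t-1$, we have $b_{ij}^t=0$ with probability $p_{ij}\le\bar p<1$.

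Costs are *deterministic* if they are fixed in advance. They are *adaptive* if $f^t$ may depend on the history up to and including the transmissions of slot $t$. The performance metrics are
$$
\mathrm{Reg}=\sum f^t(x^t)-\min_{u\in\mathcal F}\sum f^t(u),\qquad
\mathrm{Vio}_{ij}=\sum g_{ij}(x^t),\qquad
\mathrm{Vio}^+_{ij}=\sum[g_{ij}(x^t)]^+ .
$$
The first two are those of [1], and $\mathrm{Vio}_{ij}\le\mathrm{Vio}^+_{ij}$.

### B. Algorithm and Preliminaries

Let $x_{j\to i}^t$ be the latest decision of $j$ that $i$ has received, and let $\hat g_{ij}^t=g_{ij}(x_i^t,x_{j\to i}^t)$.

**Algorithm 1 (latest-value saddle-point algorithm).** Choose $\eta\in(0,1]$, $\sigma>0$ and $\gamma\in[0,1]$. Start from any $x^1$, with $\lambda_{ij}^1=0$, and update
$$
x_i^{t+1}=\Pi_{\mathcal X}\Big(x_i^t-\eta\Big[\nabla f_i^t(x_i^t)+2\sum_{j\in\mathcal N_i}\lambda_{ij}^t\nabla_ig_{ij}(x_i^t,x_{j\to i}^t)\Big]\Big),\tag{1}
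$$
$$
\lambda_{ij}^{t+1}=\big[(1-\gamma)\lambda_{ij}^t+\sigma\hat g_{ij}^t\big]^+.\tag{2}
$$

The algorithm of [1] is the case $\sigma=\eta$ and $\gamma=\delta\eta^2$, where $\delta$ is the regularization parameter. We call $H=\min\{T,1/\gamma\}$ the *memory* of the multipliers.

The following identity is used throughout the paper. A sequence is *predictable* if its $t$th term is determined by the history through slot $t-1$. Decisions and multipliers are predictable.

**Lemma 1.** Fix a directed link and a predictable sequence $Y^t$. Let $\hat Y^t=Y^t$ if $b_{ij}^t=1$, and $\hat Y^t=\hat Y^{t-1}$ otherwise. Put $\tau_{ij}=p_{ij}/(1-p_{ij})$ and $\varepsilon^t=\tau_{ij}b_{ij}^t-(1-b_{ij}^t)$. For $t\ge2$,
$$
\hat Y^t-Y^t=-\tau_{ij}(\hat Y^t-\hat Y^{t-1})+\varepsilon^t(Y^t-\hat Y^{t-1}),\tag{3}
$$
and the last term is a martingale difference.

*Proof.* Both sides equal $0$ if $b_{ij}^t=1$, and both equal $\hat Y^{t-1}-Y^t$ otherwise. The conditional mean of $\varepsilon^t$ is $\tau_{ij}(1-p_{ij})-p_{ij}=0$. ∎

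Thus the errors of a held sequence telescope, up to a martingale. Algorithm 1 loses this property because $\hat g_{ij}^t$ combines a current argument with a held one.

### C. Main Results

A constraint is *separable* if it is the sum of a function of $x_i$ and a function of $x_j$. Below, $c_0>0$ is a constant that depends only on $n,d,B,\bar p$.

**Theorem 1.** Fix $M\ge1$. Run Algorithm 1 with $\sigma=\eta=a/\sqrt T$ and $\gamma=\delta\eta^2$, where $a\in[1/M,M]$ and $\delta\in[0,M]$.

**(a)** Consider two agents with $p_{12}+p_{21}>0$. Suppose that their constraint $g$ is $C^3$ near an interior point of $\mathcal X^2$ at which
$$
g=0,\qquad\nabla g\ne0,\qquad\nabla^2_{21}g\neq0 .
$$
Then there are $c>0$ and a feasible initial point with the following property. For all large $T$, some deterministic sequence of convex quadratic costs, with gradient norms at most 2, gives
$$
\mathbb E\,\mathrm{Reg}\ge cT .
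$$

**(b)** On any network, suppose that all constraints are separable and $\min\{a^2,1/\delta\}\le c_0$. Then $\mathbb E\,\mathrm{Reg}=O(\sqrt T)$ and $\mathbb E\,\mathrm{Vio}_{ij}=O(T^{3/4})$ for all adaptive costs.

**Remark 1.** Take $\mathcal X=[-1,1]$ and $g=(x_1-x_2)^2-1$. This instance satisfies all the assumptions of [1], as well as Slater's condition. Part (a) applies at $(1/2,-1/2)$. Since [1] permits a constant $\delta$, this contradicts [1, Theorem 1].

It also contradicts the bandit result [1, Theorem 2]. For scalar quadratic costs the two-point gradient estimate is exact, and our iterates stay away from the boundary of $\mathcal X$. The faulty step in [1] is in the proof of its Lemma 2. That proof uses $\lambda_{ij}^t=\lambda_{ji}^t$, which is established there only for perfect communication.

**Remark 2.** Let $g$ be a convex quadratic that takes both signs in the interior of $\mathcal X^2$. It then has an interior zero with nonzero gradient, and its Hessian is constant. The two cases of Theorem 1 are therefore exhaustive. Under the tuning in (b), linear regret is possible if and only if $g$ has a cross term between the two agents.

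To study other tunings, fix $n\ge2$ and $d\ge3$. Let $\mathrm{Reg}^*$ and $\mathrm{Vio}^*$ be the suprema of $\mathbb E\,\mathrm{Reg}$ and $\mathbb E\,\mathrm{Vio}_{ij}$ over all instances and initial points, with adaptive costs and failure probabilities at most $p\le\bar p$.

**Theorem 2.** Let $T\ge4$. For every choice of $\eta,\sigma,\gamma$,
$$
\mathrm{Reg}^*\ge c\min\Big\{T,\ \frac1\eta+\eta T+pT\min\Big\{\sigma\eta H,\frac1{\ln T}\Big\}\Big\},\qquad
\mathrm{Vio}^*\ge c\min\Big\{T,\frac T{\sqrt{\sigma H}}\Big\}.
$$
If $\sigma=\eta$ and $\eta^2H\le c_0$, then
$$
\mathrm{Reg}^*\le C\min\Big\{T,\ \frac1\eta+\eta T+p\eta^2HT\Big\},\qquad
\mathrm{Vio}^*\le C\min\Big\{T,\frac T{\sqrt{\eta H}}\Big\}.
$$
The constants depend only on $n,d,B,\bar p$.

**Remark 3.** Fix $p>0$ and consider tunings with $\mathrm{Reg}^*=o(T/\ln T)$. For $\sigma=\eta$, the bounds then match up to constants. For any $\sigma$, the inequality of arithmetic and geometric means gives
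$$
\mathrm{Reg}^*\cdot\mathrm{Vio}^*=\Omega(T^{3/2}).
$$
In particular, $O(\sqrt T)$ regret forces $\Omega(T)$ violation. For $\beta\in[1/2,2/3]$, the choice $\sigma=\eta=T^{-\beta}$ and $H=T^{3\beta-1}$ attains this product with regret $\Theta(T^\beta)$.

With $\sigma=\eta$, the smallest value of $\max\{\mathrm{Reg}^*,\mathrm{Vio}^*\}$ is $\Theta(T^{4/5})$. The lower bound follows from $\eta^2HT\ge(\eta H)^2$, and the choice $\eta=T^{-3/5}$, $\gamma=0$ attains it.

**Remark 4.** No choice of $\eta$ and $\delta$ restores the rates of [1], even for deterministic costs. In Theorem 2, only the term containing $p$ uses adaptive costs. By the other terms, those rates require $\eta=\Theta(T^{-1/2})$ and $\delta=O(1)$. Theorem 1(a) then applies.

### D. Performance Analysis

We first show that the accumulated error in the observed constraint is a line integral along the trajectory. Let $\Delta^t=\|x^{t+1}-x^t\|$.

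**Lemma 2.** Let $\eta=\Theta(T^{-1/2})$ and fix $K>0$. With probability $1-O(1/T)$, the following holds for every $k\le T$ such that $\Delta^t\le K\eta$ for all $t\le k$. We have $\|x_j^t-x_{j\to i}^t\|=O(\eta\ln T)$ for $t\le k$, and
$$
\sum_{t\le k}\big(\hat g_{ij}^t-g_{ij}(x^t)\big)=-\tau_{ij}\sum_{t\le k}\langle\nabla_jg_{ij}(x^t),x_j^{t+1}-x_j^t\rangle+O(\ln^2T).\tag{4}
$$

The proof is in Appendix A. When the mixed Hessian is nonzero, the integral in (4) need not vanish around a closed loop. We therefore construct costs that drive the agents around a small loop many times.

In Theorem 1(a), we may assume that both partial gradients are nonzero. Indeed, suppose that $\nabla_1g=0$ at the given point. Then every direction $(v,0)$ is tangent to the surface $g=0$. A positive semidefinite Hessian with a nonzero off-diagonal block has $\nabla_{11}^2g\ne0$. Hence a small move along the surface makes $\nabla_1g\ne0$ and preserves the other hypotheses. The case $\nabla_2g=0$ is symmetric.

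Take this point as the origin and as the initial point. Write $\nabla g(0)=w=(w_1,w_2)$, $\lambda_1=\lambda_{12}$ and $\lambda_2=\lambda_{21}$. Choose unit vectors $e_1,e_2$ with $\chi=\langle e_2,\nabla^2_{21}g(0)e_1\rangle<0$. For small constants $\kappa,r>0$, put
$$
\lambda_0=r^{2/3},\qquad z^t=r\big(e_1\cos(t\eta/r),\ e_2\sin(t\eta/r)\big),
$$
$$
f_i^t(x_i)=\frac\kappa2\|x_i\|^2-2\lambda_0\langle w_i,x_i\rangle-\frac1\eta\langle z_i^{t+1}-z_i^t,x_i\rangle .\tag{5}
$$
These costs have gradient norms at most 2 if $\kappa,\lambda_0\le1/(4B)$.

**Lemma 3.** Fix $\kappa\le1/(4B)$, then a sufficiently small $r$, and let $T$ be sufficiently large. With probability $1-O(1/T)$, the following statements hold.

1. For all $t\le T+1$, the quantities $\|x^t\|$ and $\lambda_i^t$ are $O(\lambda_0)$. For $t\le T$, we have $|\hat g_{12}^t-g(x^t)|=O(\eta\ln T)$ and $|\lambda_i^{t+1}-\lambda_i^t|=O(\eta\lambda_0)$.
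2. The sequence $y^t=x^t-z^t$ satisfies $y^{t+1}=y^t-\eta\phi^t$, where
$$
\phi_i^t=\kappa x_i^t+2(\lambda_i^t-\lambda_0)w_i+O(r^{4/3}).\tag{6}
$$
3. $\sum(\lambda_1^t-\lambda_2^t)\ge crT$.

The constant $c$ and the implied constants are independent of $\kappa$, $r$ and $T$.

The proof is in Appendix B.

For the upper bounds, let $\sigma=\eta$. For each edge $e$, define an auxiliary multiplier driven by the true constraint values, and the corresponding penalty:
$$
\nu_e^1=0,\qquad\nu_e^{t+1}=[(1-\gamma)\nu_e^t+\eta g_e(x^t)]^+,\qquad P^t(x)=2\sum_{e\in\mathcal E}\nu_e^tg_e(x).
$$
Write the stacked bracket in (1) as $\nabla f^t(x^t)+\nabla P^t(x^t)+\xi^t$, which defines the error $\xi^t$. Also put
$$
s^t=\sum_{i}\sum_{j\in\mathcal N_i}\|x_j^t-x_{j\to i}^t\|,\qquad S=\|\nu^{T+1}\|^2+\gamma\sum\|\nu^t\|^2 .
$$

**Lemma 4.** If $\sigma=\eta$ and $\eta^2H\le c_0$, then
$$
\sum\mathbb E\big[(\Delta^t)^2+(s^t)^2\big]\le C\eta^2T,\qquad\sum\mathbb E\|\xi^t\|\le Cp\eta^2HT,\tag{7}
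$$
$$
\mathbb E\,\mathrm{Reg}+\frac{\mathbb ES}\eta\le C\Big(\frac1\eta+\eta T+\sum\mathbb E\|\xi^t\|\Big).\tag{8}
$$

The proof is in Appendix C.

**Proof of Theorem 1(a):** Work on the event of Lemma 3. The origin is feasible and has zero cost. Convexity gives $\langle w,x\rangle\le g(x)$, so
$$
\mathrm{Reg}\ge\frac\kappa2\sum\|x^t\|^2-2\lambda_0\sum g(x^t)-\frac1\eta\sum\langle z^{t+1}-z^t,x^t\rangle.\tag{9}
$$
We bound the three terms in turn.

For the first term, let $v=(w_1/\|w_1\|^2,-w_2/\|w_2\|^2)$. By (6),
$$
\langle\phi^t,v\rangle=\kappa\langle x^t,v\rangle+2(\lambda_1^t-\lambda_2^t)+O(r^{4/3}).
$$
Moreover, $\sum\phi^t=(y^1-y^{T+1})/\eta=O(\sqrt T)$. Part 3 of Lemma 3 thus gives $\kappa|\sum\langle x^t,v\rangle|\ge crT$ for small $r$ and large $T$. By Cauchy–Schwarz, the first term of (9) is at least $c'r^2T/\kappa$, where $c'>0$ is independent of $\kappa$ and $r$.

For the second term, (2) gives
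$$
\sum\hat g_{12}^t\le\frac1\eta\Big(\lambda_1^{T+1}+\gamma\sum\lambda_1^t\Big)=O(\sqrt T).
$$
Hence $\sum g(x^t)\le O(\sqrt T\ln T)$.

For the third term, write $x^t=z^t+y^t$. Since $\|z^t\|=r$ for all $t$, we have $\langle z^{t+1}-z^t,z^t\rangle\le0$. Summation by parts shows that the third term is at least
$$
-\sum\langle z^{t+1},\phi^t\rangle-O(\sqrt T).
$$
By (6), $\phi^t=\kappa z^t+\tilde\phi^t+O(r^{4/3})$, where $\tilde\phi_i^t=\kappa y_i^t+2(\lambda_i^t-\lambda_0)w_i$. The vector $\tilde\phi^t$ changes by $O(\eta\lambda_0)$ per slot, and the partial sums of $z^t$ are $O(r^2/\eta)$. A second summation by parts gives
$$
\sum\langle z^{t+1},\tilde\phi^t\rangle=O(r^2\lambda_0T)+O(\sqrt T).
$$
The third term is therefore at least $-\kappa r^2T-O(r^{7/3}T)-O(\sqrt T)$.

Altogether,
$$
\mathrm{Reg}\ge r^2T\big(c'/\kappa-\kappa-O(r^{1/3})\big)-o(T).
$$
Choose $\kappa$ with $c'/\kappa-\kappa\ge2$, and then choose $r$ small. This gives $\mathrm{Reg}\ge r^2T/2$ for large $T$. Since $|\mathrm{Reg}|\le CT$ always, the complementary event contributes only $O(1)$ to the expectation. ∎

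**Proof of Theorem 2:** *Upper bounds.* The regret bound follows from (7) and (8). The violation bound is trivial if $\eta T<1$. Otherwise, (8) and $\mathrm{Reg}\ge-CT$ give $\mathbb ES\le C\eta T$. The recursion for $\nu_e$ and Cauchy–Schwarz give
$$
\eta\,\mathrm{Vio}_e\le\nu_e^{T+1}+\gamma\sum\nu_e^t\le(1+\sqrt{\gamma T})\sqrt S\le2\sqrt{TS/H}.
$$
Taking expectations yields $\mathbb E\,\mathrm{Vio}_e\le CT/\sqrt{\eta H}$.

*Lower bounds without link failures.* We use two agents, and give any further agents zero costs and zero constraints. Let $\mathcal X$ be the ball of radius 2 about the origin, and let $e$ be a unit vector.

First take $g=0$ and $x^1=0$. The cost $f_1^t=\langle e,x_1\rangle$ gives regret at least $c\min\{T,1/\eta\}$. The cost $f_1^t=(-1)^t\langle e,x_1\rangle$ makes $x_1^t$ alternate between $0$ and $\eta e$, which gives regret at least $\eta\lfloor T/2\rfloor$.

Next take $g=\rho\langle e,x_1+x_2\rangle$, $f_i^t=-\langle e,x_i\rangle$ and $x_i^1=2e$, where $\rho=\min\{1,(8\sigma H)^{-1/2}\}$. By (2), $\lambda_{ij}^t\le4\rho\sigma H$, so $2\rho\lambda_{ij}^t\le1$. Neither agent ever moves, and the violation is $4\rho T$.

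*Lower bound due to link failures.* Let $p_{12}=p$ and $p_{21}=0$. Choose $\omega_0\le1$ such that $\bar p^{\,1/\omega-1}\le\omega/8$ for all $\omega\in(0,\omega_0]$, and set $\omega=\omega_0\eta$. In the first three coordinates, define
$$
\bar x_1^t=\big(-\tfrac12\sin\omega t,\ \tfrac12\cos\omega t,\ 1\big),\qquad
\bar x_2^t=\big(\tfrac12\cos\omega t,\ \tfrac12\sin\omega t,\ 0\big),
$$
$$
g=\frac\rho2\Big(\|x_1-x_2\|^2-\frac32\Big),\qquad\rho^2=\min\Big\{1,\frac1{\sigma\eta HK}\Big\}.
$$
Here $K=C\ln T$ is chosen so that the age $k^t$ of $x_{2\to1}^t$ never exceeds $K$, except with probability at most $T^{-2}$.

Along the trajectory $\bar x^t$, we have $\hat g_{21}^t=0$ and $\hat g_{12}^t=\frac\rho4\sin(\omega k^t)$. Thus the multiplier of agent 2 is zero. Let $\bar\lambda^t$ be the multiplier of agent 1 along this trajectory. We have
$$
\sin(\omega k)\ge\tfrac\omega2\mathbf 1\{k\ge1\}-2\cdot\mathbf 1\{k>1/\omega\}.
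$$
Hence $\mathbb E\sin(\omega k^t)\ge p\omega/4$ for $t\ge2$. Dropping the truncation in (2) gives
$$
\rho\sum\mathbb E\bar\lambda^t\ge c\,p\rho^2\sigma\eta HT.\tag{10}
$$

Start the algorithm at $\bar x^1$. As long as no age has exceeded $K$, use the linear costs with gradients
$$
\nabla f_1^t=-\frac{\bar x_1^{t+1}-\bar x_1^t}\eta-2\rho\bar\lambda^t\big(\bar x_1^t-\bar x_2^{t-k^t}\big),\qquad
\nabla f_2^t=-\frac{\bar x_2^{t+1}-\bar x_2^t}\eta .
$$
Afterwards, use zero costs. While the linear costs are in use, $\rho\bar\lambda^t\le\rho^2\sigma H\omega K/4\le1/4$. The gradients therefore have norm at most 2, and (1) gives $x^t=\bar x^t$ exactly.

Compare with the feasible point $u_1=(0,0,2)$, $u_2=(0,0,1)$. Since $\|\bar x_i^t-u_i\|$ is constant, $\langle\bar x_i^{t+1}-\bar x_i^t,\bar x_i^t-u_i\rangle\le0$. Also,
$$
\langle\bar x_1^t-\bar x_2^{t-k^t},u_1-\bar x_1^t\rangle\ge1-\tfrac12 .
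$$
Hence $\mathrm{Reg}\ge\rho\sum\bar\lambda^t$ if no age exceeds $K$. Both sides are always $O(T^2)$ in absolute value, so the exceptional event changes their expectations by $O(1)$. Combining (10) with the two earlier regret bounds completes the proof. ∎

**Proof of Theorem 1(b):** Here $\eta^2H=\min\{a^2,1/\delta\}\le c_0$ and $H=\Theta(T)$. The upper-bound argument above holds in every dimension and gives the violation bound.

For a separable constraint, $\hat g_{ij}^t-g_{ij}(x^t)=\hat Y^t-Y^t$, where $Y^t$ is the summand that depends on $x_j^t$. Let $Z_{ij}$ be the largest absolute partial sum of these differences. In (3), the first term telescopes, and $|Y^t-\hat Y^{t-1}|\le C(\Delta^{t-1}+s^{t-1})$. Doob's inequality and (7) give $\mathbb EZ_{ij}\le C(1+\eta\sqrt T)=O(1)$.

Unrolling (2) gives
$$
\lambda_{ij}^{t+1}=\eta\max_{1\le k\le t+1}\sum_{l=k}^t(1-\gamma)^{t-l}\hat g_{ij}^l,
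$$
and the same formula holds for $\nu_e$ with the true constraint values. Summation by parts yields $|\lambda_{ij}^t-\nu_e^t|\le2\eta Z_{ij}$ for $e=\{i,j\}$. Since $\nabla_ig_{ij}$ does not depend on $x_j$, it follows that $\mathbb E\|\xi^t\|=O(\eta)$. The regret bound now follows from (8). ∎

## III. Holding the Latest Evaluation

In this section, we remove the drift without changing the packets, and obtain a smaller violation bound than the one stated in [1].

### A. Algorithm Development

By Lemma 1, holding is harmless when the held quantity is the one being summed. We therefore let an agent evaluate a constraint only when a packet arrives, so that both arguments are current. The agent reuses the resulting violation and correction until the next arrival.

The two ends of an edge will then agree on its cumulative violation up to a polylogarithmic error. This is accurate enough to use multipliers that are exponential in the violation, as in [10]. Each agent also divides its stepsize by one plus the sum of its multipliers, which keeps every move of order $\eta$.

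**Algorithm 2 (procedure at agent $i$).** Start from any $x_i^1\in\mathcal X$, with $Q_{ij}^1=0$. In each slot $t$:

1. Play $x_i^t$ and send it to all neighbors.
2. Set $\lambda_{ij}^t=\frac\theta n\exp(\theta Q_{ij}^t)$ for $j\in\mathcal N_i$, and $m_i^t=1+\sum_{j\in\mathcal N_i}\lambda_{ij}^t$.
3. If $x_j^t$ arrives, set
$$
v_{ij}^t=[g_{ij}(x_i^t,x_j^t)]^+,\qquad F_{ij}^t=\lambda_{ij}^t\,\mathbf 1\{v_{ij}^t>0\}\,\nabla_ig_{ij}(x_i^t,x_j^t).
$$
Otherwise, set $v_{ij}^t=v_{ij}^{t-1}$ and $F_{ij}^t=F_{ij}^{t-1}$.
4. Update
$$
x_i^{t+1}=\Pi_{\mathcal X}\Big(x_i^t-\frac\eta{m_i^t}\Big[\nabla f_i^t(x_i^t)+\sum_{j\in\mathcal N_i}F_{ij}^t\Big]\Big),\qquad Q_{ij}^{t+1}=Q_{ij}^t+v_{ij}^t .
$$

### B. Main Results

In this section, $\ell=\ln(nT)$, and constants depend only on $B$, $d$ and $\bar p$.

**Theorem 3.** Let $T\ge\max\{3,\ell\}$. Run Algorithm 2 with $\eta=1/\sqrt T$ and $\theta=c_1/(\ell\sqrt T)$, where $c_1>0$ is a sufficiently small constant. For every graph and all adaptive costs, with probability at least $1-1/T$,
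$$
\mathrm{Reg}\le3nB^2\sqrt T,\qquad\mathrm{Vio}_{ij}^+\le C\sqrt T\ln^2(nT)\quad\text{for every edge}.
$$
Bounds of the same orders hold in expectation.

**Remark 5.** The regret bound per agent depends on neither the graph nor the failure probabilities, and $\sqrt T$ is the optimal order even for one agent. The violation bound depends on the network only through $\ln n$. The agents need only the upper bound $\bar p$, not the individual $p_{ij}$. The proof does not use smoothness of the constraints, provided that both ends of an edge select subgradients by the same rule.

### C. Performance Analysis

The multipliers are nondecreasing in $t$. Hence $\|F_{ij}^t\|\le B\lambda_{ij}^t$ and
$$
\|x_i^{t+1}-x_i^t\|\le B\eta.\tag{11}
$$
For $e=\{i,j\}$, define the predictable sequences
$$
h_e^t=[g_e(x^t)]^+,\qquad Y_{ij}^t=\lambda_{ij}^t\,\mathbf 1\{h_e^t>0\}\,\nabla_ig_e(x^t).
$$
Their held versions, in the sense of Lemma 1, are $v_{ij}^t$ and $F_{ij}^t$.

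**Lemma 5.** Suppose that $\theta B\le1$. With probability at least $1-1/T$, for all directed links, all $k\le T$ and all $u_i\in\mathcal X$,
$$
\Big|\sum_{t\le k}(v_{ij}^t-h_e^t)\Big|\le C\ell^{3/2},\qquad
\Big|\sum\langle F_{ij}^t-Y_{ij}^t,x_i^t-u_i\rangle\Big|\le C\sqrt{T\ell}\,\lambda_{ij}^T.\tag{12}
$$

The proof is in Appendix D.

**Proof of Theorem 3:** Work on the event of Lemma 5, and let $u\in\mathcal F$ be a best point in hindsight. Put $\Lambda_e^t=\frac\theta n\exp(\theta\sum_{k<t}h_e^k)$. Since $\theta\ell^{3/2}\le c_1$, the first bound in (12) gives, for small $c_1$,
$$
|\lambda_{ij}^t-\Lambda_e^t|\le C\theta\ell^{3/2}\Lambda_e^t\le\Lambda_e^t.\tag{13}
$$

Agent $i$ performs projected gradient descent with the nonincreasing stepsizes $\eta/m_i^t$. Its gradients have norm at most $Bm_i^t$, and $\mathcal X$ has diameter at most $2B$. The usual telescoping argument [2] gives
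$$
\sum\Big\langle\nabla f_i^t(x_i^t)+\sum_{j\in\mathcal N_i}F_{ij}^t,\ x_i^t-u_i\Big\rangle
\le\frac{2B^2m_i^T}\eta+\frac{\eta B^2}2\sum m_i^t\le\frac52B^2\sqrt T\,m_i^T.\tag{14}
$$

By convexity and $g_e(u)\le0$, we have $\mathbf 1\{h_e^t>0\}\langle\nabla g_e(x^t),x^t-u\rangle\ge h_e^t$. Together with (13), this implies
$$
\langle Y_{ij}^t,x_i^t-u_i\rangle+\langle Y_{ji}^t,x_j^t-u_j\rangle\ge\Lambda_e^th_e^t-C\theta\ell^{3/2}\Lambda_e^T.
$$
Sum (14) over the agents, and replace $F$ by $Y$ using (12). Since $\theta\ell^{3/2}T\le\sqrt{T\ell}$, we obtain
$$
\mathrm{Reg}+\sum_{e\in\mathcal E}\sum_{t=1}^T\Lambda_e^th_e^t\le\frac52nB^2\sqrt T+C\sqrt{T\ell}\sum_{e\in\mathcal E}\Lambda_e^T.\tag{15}
$$

Let $W_e=\exp(\theta\,\mathrm{Vio}_e^+)$. The inequality $\exp(z)-1\le2z$ on $[0,1]$ gives $\sum_t\Lambda_e^th_e^t\ge(W_e-1)/(2n)$. For small $c_1$, we also have
$$
C\sqrt{T\ell}\,\Lambda_e^T\le\frac{Cc_1W_e}n\le\frac{W_e}{4n}.
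$$
Thus (15) becomes
$$
\mathrm{Reg}+\frac1{4n}\sum_{e\in\mathcal E}W_e\le\frac52nB^2\sqrt T+\frac{|\mathcal E|}{2n}\le3nB^2\sqrt T.
$$
This proves the regret bound. Since $\mathrm{Reg}\ge-2nB^2T$, it also gives $W_e\le20n^2B^2T$. Taking logarithms proves the violation bound. The exceptional event adds at most $2nB^2$ to the expected regret and at most $B$ to each expected violation. ∎

## IV. Conclusions

Replacing a lost decision by its latest value makes the two copies of a multiplier drift apart whenever the trajectory circulates and the constraint has a mixed second derivative. We have shown that this drift causes linear regret under the tuning of [1], and we have determined its cost for other tunings. Holding the latest evaluation of the constraint removes the drift, and gives $O(\sqrt T)$ regret with nearly $\sqrt T$ violation from the same packets.

Two questions remain open. The link-failure term of Theorem 2 is proved for adaptive costs, and we do not know whether deterministic costs attain it for every tuning. Theorem 3 assumes memoryless failures, and bursty links would require a replacement for Lemma 1.

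## Appendix

### A. Proof of Lemma 2

By a union bound, no link fails in more than $C\ln T$ consecutive slots, except with probability $O(1/T)$. This proves the first assertion. Write $\hat x^t=x_{j\to i}^t$ and $G^t=\nabla_jg_{ij}(x^t)$. By smoothness,
$$
\hat g_{ij}^t-g_{ij}(x^t)=\langle G^t,\hat x^t-x_j^t\rangle+O(\eta^2\ln^2T),
$$
and the remainders sum to $O(\ln^2T)$.

Apply (3) with $Y^t=x_j^t$. The martingale part has increments $\varepsilon^t\langle G^t,x_j^t-\hat x^{t-1}\rangle$. Multiply each increment by the predictable indicator of $\|x_j^t-\hat x^{t-1}\|\le C\eta\ln T$. This changes nothing in the slots under consideration. By Azuma's inequality, all partial sums are $O(\ln^{3/2}T)$ with probability $1-O(1/T)$.

The remaining part is $-\tau_{ij}\sum_{t=2}^k\langle G^t,\hat x^t-\hat x^{t-1}\rangle$. With $E^t=\hat x^t-x_j^{t+1}=O(\eta\ln T)$, we have
$$
\hat x^t-\hat x^{t-1}=(x_j^{t+1}-x_j^t)+(E^t-E^{t-1}).
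$$
Since $G^t$ changes by $O(\eta)$ per slot, summation by parts bounds the contribution of the $E^t$ by $O(\eta\ln T\,(1+\eta T))=O(\ln T)$. This proves (4). ∎

### B. Proof of Lemma 3

Put
$$
D=\lambda_1-\lambda_2,\qquad\mu=\frac{\lambda_1+\lambda_2}2-\lambda_0,\qquad N=\Big(\frac{\|y\|^2}2+\mu^2\Big)^{1/2}.
$$
Work on the event of Lemma 2 with $K=5$. We prove by induction on $t$ that
$$
N^t\le2\lambda_0,\qquad|D^t|\le r^{5/6}.\tag{16}
$$
This holds for $t=1$. Suppose that it holds through slot $k\le T$.

*1) Local dynamics.* For $t\le k$, the quantities $\|x^t\|$ and $\lambda_i^t$ are $O(\lambda_0)$. For small $r$, it follows that $\Delta^t\le5\eta$ and that the projection in (1) is inactive. By Lemma 2, stale decisions differ from current ones by $O(\eta\ln T)$, which is at most $r^2$ for large $T$.

Expanding $g$ and $\nabla g$ at the origin, and using $\lambda_0^2=r^{4/3}$, gives (6) and
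$$
\lambda_i^{t+1}=\big[\lambda_i^t+\eta\langle w,y^t\rangle+O(\eta r)\big]^+.
$$
Thus $(y,\lambda_1,\lambda_2)$ follows a projected Euler scheme, with step $\eta$ and error $O(\eta r)$ per step, for the system
$$
\dot y_i=-\kappa y_i-2(\lambda_i-\lambda_0)w_i,\qquad\dot\lambda_i=\langle w,y\rangle.\tag{17}
$$

*2) The multipliers become and remain positive.* Solutions of (17) with $\lambda_1=\lambda_2$ satisfy
$$
\dot y=-\kappa y-2\mu w,\qquad\dot\mu=\langle w,y\rangle .
$$
Along them, $N^2$ has derivative $-\kappa\|y\|^2$. Since $w\neq0$, the only such solution with $y\equiv0$ has $\mu\equiv0$. This linear system is therefore asymptotically stable. There is a time $t_0$, independent of $r$ and $T$, after which $N$ is at most a quarter of its initial value. Moreover, a solution that starts with $N\le\lambda_0$ has nonnegative multipliers at all times.

Divide the slots into windows of length $\lceil t_0/\eta\rceil$. In each window, compare the algorithm with a solution of this symmetric kind. In the first window, start the solution at $(y,\mu)=(0,-\lambda_0)$. In later windows, start it at the current value of $(y,\mu)$. By (16), the initial discrepancy is $O(r^{5/6})$.

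Truncation at zero cannot increase the distance to a solution with nonnegative multipliers. The discrepancy therefore satisfies
$$
\mathrm{err}^{t+1}\le(1+C\eta)\,\mathrm{err}^t+C\eta r .
$$
Throughout the window it is at most $C_\kappa r^{5/6}$, where $C_\kappa$ is independent of $r$ and $T$. For small $r$, this is at most $\lambda_0/8$.

By induction over the windows, $N\le\lambda_0/2$ at the start of every window after the first, and $N^t\le9\lambda_0/8$ for all $t\le k+1$. After the first window, $\lambda_i^t\ge\lambda_0/2-\lambda_0/8>0$. The truncation in (2) is therefore inactive from then on.

*3) The multipliers drift apart.* For $l\le k$, let
$$
I_l=\sum_{t\le l}\langle\nabla_2g(x^t),x_2^{t+1}-x_2^t\rangle .
$$
Adding the corresponding sum for agent 1 gives $g(x^{l+1})-g(x^1)+O(\eta^2T)=O(1)$. Hence Lemma 2 yields
$$
\sum_{t\le l}(\hat g_{12}^t-\hat g_{21}^t)=-(\tau_{12}+\tau_{21})I_l+O(\ln^2T).\tag{18}
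$$

Write $\nabla_2g(x^t)=w_2+Jx^t+O(\lambda_0^2)$, where $J$ is the Jacobian of $\nabla_2g$ at the origin, and substitute $x=y+z$ in $I_l$. The contributions are as follows.

- The term with $w_2$ telescopes to $O(1)$.
- The Taylor remainder contributes $O(\lambda_0^2\eta T)$. So do the terms containing $y_2^{t+1}-y_2^t=O(\eta\lambda_0)$.
- By summation by parts, $\sum_{t\le l}\langle Jy^t,z_2^{t+1}-z_2^t\rangle=O(1+r\lambda_0\eta T)$.
- With $\chi'=\langle e_2,\nabla^2_{22}g(0)e_2\rangle$, the remaining summand is
$$
\langle Jz^t,z_2^{t+1}-z_2^t\rangle=r\eta\Big(\chi\cos^2\frac{t\eta}r+\chi'\sin\frac{t\eta}r\cos\frac{t\eta}r\Big)+O(\eta^2).
$$
It sums to $\chi r\eta l/2+O(1)$.

Put $c_2=-(\tau_{12}+\tau_{21})\chi/2>0$. For large $T$, (18) becomes
$$
\eta\sum_{t\le l}(\hat g_{12}^t-\hat g_{21}^t)=c_2r\eta^2l+O(r^{4/3}),\qquad l\le k.\tag{19}
$$

In the first window, $|D|$ grows by at most $O(\eta^2\ln T)$ per slot, so it remains $o(1)$. Afterwards,
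$$
D^{t+1}=(1-\gamma)D^t+\eta(\hat g_{12}^t-\hat g_{21}^t).
$$
Summation by parts and (19) give
$$
D^{k+1}=c_2r\eta^2\sum_{t\le k}(1-\gamma)^{k-t}+O(r^{4/3}).\tag{20}
$$
In particular, $|D^{k+1}|=O(r)$, which is at most $r^{5/6}$ for small $r$. This completes the induction, and Parts 1 and 2 follow from Step 1.

Finally, $(1-\gamma)^T\ge\exp(-2M^3)$ for large $T$, and $\eta^2T\ge M^{-2}$. Summing (20) over $k$ proves Part 3 for small $r$. ∎

### C. Proof of Lemma 4

All the multipliers $\lambda_{ij}^t$ and $\nu_e^t$ lie in $[0,B\eta H]$. Let $\alpha^t$ be the sum of $|\lambda_{ij}^t-\nu_{\{i,j\}}^t|$ over all directed links. Then
$$
\alpha^{t+1}\le(1-\gamma)\alpha^t+B\eta s^t,\qquad\|\xi^t\|\le C(\alpha^t+\eta Hs^t).
$$
Furthermore,
$$
\|x_j^t-x_{j\to i}^t\|\le\sum_{l=1}^{t-1}\Delta^{t-l}\,\mathbf 1\{b_{ij}^{t-l+1}=\dots=b_{ij}^t=0\}.
$$
The history through slot $t-l$ determines $\Delta^{t-l}$. Given that history, the indicator has mean at most $p^l$. Minkowski's inequality and Young's convolution inequality therefore give, for $k\in\{1,2\}$,
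$$
\sum\mathbb E(s^t)^k\le Cp\sum\mathbb E(\Delta^t)^k,\qquad
\sum\mathbb E\|\xi^t\|^k\le Cp(\eta H)^k\sum\mathbb E(\Delta^t)^k.\tag{21}
$$

Since $|\nu_e^{t+1}-\nu_e^t|\le2B\eta$, summation by parts gives
$$
\sum\big(P^t(x^t)-P^t(x^{t+1})\big)\le C\eta T.\tag{22}
$$
Let $q^t=\nabla f^t(x^t)+\nabla P^t(x^t)+\xi^t$. For every $u\in\mathcal X^n$, the projection step satisfies
$$
\langle q^t,x^{t+1}-u\rangle\le\frac{\|x^t-u\|^2-\|x^{t+1}-u\|^2-(\Delta^t)^2}{2\eta}.\tag{23}
$$

Take $u=x^t$. Since $\nabla P^t$ is $C\eta H$-Lipschitz,
$$
\frac{(\Delta^t)^2}\eta\le(C+\|\xi^t\|)\Delta^t+P^t(x^t)-P^t(x^{t+1})+C\eta H(\Delta^t)^2.
$$
Use $(C+\|\xi^t\|)\Delta^t\le(\Delta^t)^2/(2\eta)+\eta(C^2+\|\xi^t\|^2)$, sum over $t$, and apply (21) and (22). We obtain
$$
\sum\mathbb E(\Delta^t)^2\le C\eta^2T+C\big(\eta^2H+(\eta^2H)^2\big)\sum\mathbb E(\Delta^t)^2.
$$
For small $c_0$, the last term can be absorbed into the left side. Then (21) and Cauchy–Schwarz give (7).

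Now take $u\in\mathcal F$, so that $P^t(u)\le0$. Convexity and smoothness give
$$
f^t(x^t)-f^t(u)+P^t(x^{t+1})\le\langle q^t,x^{t+1}-u\rangle+C\big(\Delta^t+\|\xi^t\|+\eta H(\Delta^t)^2\big).
$$
Sum over $t$ and apply (22) and (23). For small $c_0$, the terms in $(\Delta^t)^2$ have a nonpositive total. Hence
$$
\mathrm{Reg}+\sum P^t(x^t)\le C\Big(\frac1\eta+\eta T+\sum\big(\Delta^t+\|\xi^t\|\big)\Big).
$$
Finally, $\gamma\nu_e^t\le B\eta$ implies
$$
(\nu_e^{t+1})^2\le(1-\gamma)(\nu_e^t)^2+2\eta\nu_e^tg_e(x^t)+3B^2\eta^2 .
$$
Thus $\sum P^t(x^t)\ge S/\eta-C\eta T$. Taking expectations and using $\sum\mathbb E\Delta^t\le C\eta T$ proves (8). ∎

### D. Proof of Lemma 5

Except with probability $1/(3T)$, no link fails in more than $C\ell$ consecutive slots.

Apply (3) to $h_e^t$. The telescoping part is at most $\tau_{ij}B$ in absolute value. By (11), the martingale increments are at most $C\eta\ell$ on the event above. Truncate them with a predictable indicator, as in Appendix A. By Azuma's inequality and a union bound, all partial sums on all links are at most $C\eta\ell\sqrt{T\ell}=C\ell^{3/2}$, except with probability $1/(3T)$. This proves the first bound in (12).

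Next apply (3) to $Y_{ij}^t$. By summation by parts and (11),
$$
\Big|\sum_{t=2}^T\langle F_{ij}^t-F_{ij}^{t-1},x_i^t-u_i\rangle\Big|\le C\lambda_{ij}^T(1+\eta T).
$$
It remains to bound $\sum_{t\ge2}\varepsilon^t\langle Y_{ij}^t-F_{ij}^{t-1},x_i^t-u_i\rangle$ uniformly in $u_i$. For this it suffices to bound $d+1$ scalar martingales: the one formed with $x_i^t$, and those formed with the coordinate vectors.

Their increments are at most $C\lambda_{ij}^t$. The multiplier $\lambda_{ij}^t$ is predictable and nondecreasing, and it lies in $[\theta/n,\,4^T\theta/n]$. For each $k=0,\dots,2T$, stop the martingales just before $\lambda_{ij}^t$ exceeds $2^k\theta/n$. By Azuma's inequality and a union bound, all the stopped martingales are at most $C\sqrt{T\ell}\,2^k\theta/n$ in absolute value, except with probability $1/(3T)$.

Take the least $k$ with $\lambda_{ij}^T\le2^k\theta/n$. For this $k$, no stopping occurs and $2^k\theta/n\le2\lambda_{ij}^T$. This proves the second bound in (12). ∎
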